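\documentclass[10pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}

\newcommand{\Hil}{\mathcal{H}}
\newcommand{\norms}[1]{\Vert#1\Vert}
\newcommand{\iprods}[1]{\langle #1\rangle}
\newcommand{\xs}{x^{\star}}
\newcommand{\parhead}[1]{\medskip\noindent\textbf{#1}}

\title{Short Proofs of Linear Convergence for\\ Parameter-Free Halpern Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give short, self-contained proofs of the two main theorems of Tran-Dinh, Pham, and Ha on parameter-free Halpern methods for $\rho$-contractive mappings.
For the method without line-search, one scalar recursion controls both the residual and the distance to the fixed point. It needs no bound on the orbit and gives smaller constants.
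For the method with line-search, we use the affine function that vanishes on the perpendicular bisector of $x$ and $T(x)$. Evaluating two such functions at the new iterate gives the theorem with its original constants.
The same arguments yield the exact worst-case bound for the first method and a linear rate for the adaptive method of He, Xu, Dong, and Mei.
\end{abstract}

\section{Introduction}\label{sec:intro}
Halpern's iteration \cite{halpern} attains the best possible residual bounds for nonexpansive and contractive mappings on Hilbert spaces \cite{lieder,park}.
In the contractive case, however, its optimal parameters depend on the contraction factor, which is seldom known.
Tran-Dinh, Pham, and Ha \cite{tph} recently introduced two variants that do not use this factor, and proved that both converge linearly.

\parhead{(a) \textit{Motivation and research question}.}
The analysis of the first variant in \cite{tph} bounds the orbit by induction, inserts this bound into a second induction for the residual, and then converts residuals into distances.
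The analysis of the second rests on four technical lemmas and a quadratic identity in three vectors taken from \cite{hxdm}.
Both algorithms are simple, so we ask:
\begin{center}
\textit{\textbf{Can each rate be read off from one quantity attached to the Halpern step?}}
\end{center}

\parhead{(b) \textit{Problem statement}.}
Let $\Hil$ be a real Hilbert space and let $T:\Hil\to\Hil$ be $\rho$-contractive, that is, $\norms{T(x)-T(y)}\le\rho\norms{x-y}$ for all $x,y$, where $\rho\in(0,1)$.
Its unique fixed point $\xs$ is approximated by
\begin{equation}\label{eq:HP}
x^{k+1} := \lambda_k x^0+(1-\lambda_k)T(x^k),\qquad k\ge0. \tag{HP}
\end{equation}
The algorithms below differ only in how they choose $\lambda_k$.

\parhead{(c) \textit{Contributions}.}
Two theorems are presented as main results in \cite{tph}. We prove both in full, without invoking any lemma from that paper.
\begin{itemize}
\item[(i)] Theorem~\ref{th:A1} implies \cite[Theorem~2]{tph}. Its proof follows the length of the broken line from $x^k$ through $x^{k+1}$ to $T(x^k)$. This length dominates the residual and obeys the same recursion as $\norms{x^k-\xs}$.
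\item[(ii)] Theorem~\ref{th:A2} is \cite[Theorem~3]{tph}. Its proof applies two affine functions to both sides of \eqref{eq:HP}.
\item[(iii)] A few more lines give the optimal constant in (i), and the rate $(\frac{1+\rho}{2})^k$ for the method of \cite{hxdm}.
\end{itemize}

\noindent\textbf{\textit{Discussion.}}
The original proof of (i) is already elementary. Ours drops the orbit bound and the conversion between residuals and distances.
The saving is larger in (ii). There, the inner-product estimates of \cite[Lemmas~1--3]{tph} are replaced by the two one-line evaluations \eqref{eq:eval1} and \eqref{eq:eval2}, which also show that the algorithm is well defined. The quadratic identity is replaced by the Lipschitz constant of an affine function.

\parhead{(d) \textit{Related work}.}
Both algorithms and their linear rates are due to \cite{tph}, which contains the only earlier proofs we know.

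In (i), the recursion for the distance is standard. So is the comparison of two consecutive Halpern steps; see Sabach and Shtern \cite{sabach} and, closest to our argument, Bravo, Cominetti, and Lee \cite[Proposition~1]{bcl}.
The latter proposition assumes a bound on $\norms{x^0-T(x^k)}$, and \cite[Section~3]{bcl} uses a bound on $\norms{x^0-\xs}$ instead.
We carry $\lambda_k\norms{x^0-T(x^k)}$ inside the recursion and obtain a bound in terms of the initial residual.

In (ii), we use the classical fact that the fixed points lie on one side of the bisector of $x$ and $T(x)$. It underlies the hybrid projection methods of \cite{bc,nt}.
The number $H_k$ that we track is the adaptive parameter of He, Xu, Dong, and Mei \cite{hxdm}; it equals $2U_k-1$ in the notation of \cite{tph}.
The conclusions of \eqref{eq:eval1} and \eqref{eq:eval2} are equivalent to Lemmas~3(iii) and~1(iii) of \cite{tph}, so our contribution is their derivation.
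The line-search argument in Lemma~\ref{le:LS} follows \cite{tph}.

\parhead{(e) \textit{Paper organization}.}
Section~\ref{sec:prelim} fixes notation and introduces the bisector function.
Sections~\ref{sec:A1} and~\ref{sec:A2} prove the two theorems independently of each other.
Section~\ref{sec:app} contains the two by-products.

\section{Background and Preliminary Results}\label{sec:prelim}

\subsection{Notation and basic concepts}
We write $r^k:=x^k-T(x^k)$ and $s^k:=x^0-T(x^k)$. Then \eqref{eq:HP} gives
\begin{equation}\label{eq:segment}
x^{k+1}-T(x^k)=\lambda_ks^k\quad\text{and}\quad x^0-x^{k+1}=(1-\lambda_k)s^k .
\end{equation}
Both algorithms start from a point $x^0$ and a vector $v$ with $T(x^0+v)\ne T(x^0)$, and compute
\[
\rho_0:=\frac{\norms{T(x^0+v)-T(x^0)}}{\norms{v}}\in(0,\rho].
\]
Every method in this paper stops if $r^k=0$. All bounds refer to the iterates that it generates.

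\subsection{The bisector function}
When $r^k\ne0$, define
\begin{equation}\label{eq:h}
h_k(y):=\frac{\norms{y-T(x^k)}^2-\norms{y-x^k}^2}{\norms{r^k}^2}
=\frac{2\iprods{r^k,y-T(x^k)}}{\norms{r^k}^2}-1
\quad\text{and}\quad H_k:=h_k(x^0).
\end{equation}
The function $h_k$ is affine and has Lipschitz constant $2/\norms{r^k}$. It equals $1$ at $x^k$ and $-1$ at $T(x^k)$. In particular, $H_0=1$.

\begin{lemma}\label{le:h}
Let $r^k\neq0$.
\begin{itemize}
\item[\rm(i)] If $\norms{y-T(x^k)}\le t\norms{y-x^k}$ with $t\in[0,1]$, then $h_k(y)\le-\frac{1-t}{1+t}$.
\item[\rm(ii)] We have $H_k\norms{r^k}\le2\norms{x^0-\xs}$.
\end{itemize}
\end{lemma}

\begin{proof}
(i). Let $a:=\norms{y-T(x^k)}$ and $b:=\norms{y-x^k}$. Since $a\le tb\le b$ and $0<\norms{r^k}\le a+b$,
\[
h_k(y)=\frac{a^2-b^2}{\norms{r^k}^2}\le\frac{a-b}{a+b}\le\frac{t-1}{t+1}.
\]
(ii). Since $\norms{\xs-T(x^k)}\le\norms{\xs-x^k}$, we have $h_k(\xs)\le0$. Hence $H_k\le h_k(x^0)-h_k(\xs)\le2\norms{x^0-\xs}/\norms{r^k}$.
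\end{proof}

\section{Main Result 1: The Method without Line-search}\label{sec:A1}
We recall Algorithm~1 of \cite{tph} and then prove its convergence.

\subsection{The algorithm}
\begin{algo}[\cite{tph}]\label{alg:A1}
Fix a threshold $\bar\omega>0$, and set $\omega_0:=1/\rho_0$ and $\bar\varphi_{-1}:=0$. For $k=0,1,\dots$, while $r^k\ne0$:
\begin{enumerate}
\item Set $\bar\varphi_k:=\bar\varphi_{k-1}+\omega_k^{2(k+1)}$ and $\lambda_k:=1/(1+\bar\varphi_k)$. Compute $x^{k+1}$ by \eqref{eq:HP}.
\item If $q_k:=\norms{x^{k+1}-x^k}/\norms{T(x^{k+1})-T(x^k)}$ is defined and at most $\bar\omega$, set $\omega_{k+1}:=\max\{\omega_k,q_k\}$ or, in the other variant, $\omega_{k+1}:=\min\{\omega_k,q_k\}$. Otherwise, set $\omega_{k+1}:=\omega_k$.
\end{enumerate}
\end{algo}

Each $\omega_k$ is a quotient of the form $\norms{x-y}/\norms{T(x)-T(y)}$, so $\omega_k\ge1/\rho$. Since $\bar\varphi_k$ increases and $\bar\varphi_k\ge\omega_k^{2(k+1)}$, we get
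\begin{equation}\label{eq:lambda}
0<\lambda_{k+1}\le\lambda_k\le\rho^{2(k+1)}.
\end{equation}

\subsection{Convergence analysis}
Theorem~2 of \cite{tph} states the two bounds below with $\frac1{1-\rho}$ replaced by $C_\rho$ and by $\frac{1+\rho}{1-\rho}C_\rho$, respectively, where
\[
C_\rho:=\frac{1-\rho+2\rho^2}{(1-\rho)^2}=\frac1{1-\rho}+\frac{2\rho^2}{(1-\rho)^2}.
\]
It is therefore a consequence of the following result.

\begin{theorem}\label{th:A1}
Let $T$ be $\rho$-contractive with $\rho\in(0,1)$, and let $\{x^k\}$ be generated by Algorithm~\ref{alg:A1}. Then
\[
\norms{x^k-T(x^k)}\le\frac{\rho^k}{1-\rho}\norms{x^0-T(x^0)}
\quad\text{and}\quad
\norms{x^k-\xs}\le\frac{\rho^k}{1-\rho}\norms{x^0-\xs}.
\]
In particular, $x^k\to\xs$ in norm at a linear rate.
\end{theorem}

\begin{proof}
The updates make sense even when $r^k=0$, so we may ignore the stopping test. Let
\[
L_k:=\norms{x^k-x^{k+1}}+\norms{x^{k+1}-T(x^k)}=\norms{x^k-x^{k+1}}+\lambda_k\norms{s^k}.
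\]
Then $\norms{r^k}\le L_k$, and $L_0=\norms{r^0}$ because $x^1$ lies on the segment from $x^0$ to $T(x^0)$.
We claim that both $a_k:=\norms{x^k-\xs}$ and $a_k:=L_k$ satisfy
\begin{equation}\label{eq:rec}
a_{k+1}\le\lambda_ka_0+\rho(1-\lambda_k)a_k .
\end{equation}
For the distance, this is the triangle inequality applied to \eqref{eq:HP}. For $L_k$, \eqref{eq:segment} gives
\[
x^{k+1}-x^{k+2}=(1-\lambda_k)\big(T(x^k)-T(x^{k+1})\big)+(\lambda_k-\lambda_{k+1})s^{k+1}.
\]
Since $\lambda_k\ge\lambda_{k+1}$, it follows that
\[
L_{k+1}\le\rho(1-\lambda_k)\norms{x^k-x^{k+1}}+\lambda_k\norms{s^{k+1}}.
\]
Inserting $\norms{s^{k+1}}\le\norms{r^0}+\rho\norms{x^0-x^{k+1}}=L_0+\rho(1-\lambda_k)\norms{s^k}$ proves \eqref{eq:rec}.

Finally, \eqref{eq:lambda} and \eqref{eq:rec} give $\rho^{-(k+1)}a_{k+1}\le\rho^{-k}a_k+\rho^{k+1}a_0$. Summing, we obtain $\rho^{-k}a_k\le(1+\rho+\dots+\rho^k)a_0\le a_0/(1-\rho)$, which proves both bounds.
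\end{proof}

\section{Main Result 2: The Method with Line-search}\label{sec:A2}
We recall Algorithm~2 of \cite{tph}, express its outcome as a comparison of three distances, and deduce the rate from Lemma~\ref{le:h}.

\subsection{The algorithm}
\begin{algo}[\cite{tph}]\label{alg:A2}
Fix $\kappa\in(0,1)$. For $k=0,1,\dots$, while $r^k\ne0$, set $t:=\rho_0$ and do the following:
\begin{enumerate}
\item Compute $x^{k+1}$ by \eqref{eq:HP} with
\begin{equation}\label{eq:lam}
\lambda_k:=\frac{t\norms{r^k}^2}{t\iprods{r^k,s^k}+\sqrt{t^2\iprods{r^k,s^k}^2+(1-t^2)\norms{r^k}^2\norms{s^k}^2}}.
\end{equation}
\item If $\norms{T(x^{k+1})-T(x^k)}\le t\norms{x^{k+1}-x^k}$, accept $x^{k+1}$.
Otherwise, set $\tau:=\norms{T(x^{k+1})-T(x^k)}/\norms{x^{k+1}-x^k}$, replace $t$ by $\max\{\tau,1-\kappa(1-t)\}$, and return to Step~1.
\end{enumerate}
\end{algo}

Let $\bar\rho:=1-\kappa(1-\rho)\in(\rho,1)$. The next lemma is all that we use about the algorithm.

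\begin{lemma}\label{le:LS}
If $r^k\ne0$ and $s^k\ne0$, then the line-search at iteration $k$ terminates, and the accepted step satisfies $\lambda_k>0$ and
\begin{equation}\label{eq:three}
\norms{T(x^{k+1})-T(x^k)}\le\norms{x^{k+1}-T(x^k)}\le\bar\rho\,\norms{x^{k+1}-x^k}.
\end{equation}
\end{lemma}

\begin{proof}
For $t\in(0,1)$, formula \eqref{eq:lam} gives the positive root of
\[
(1-t^2)\norms{s^k}^2\lambda^2+2t^2\iprods{r^k,s^k}\lambda-t^2\norms{r^k}^2=0,
\]
that is, of $\norms{\lambda s^k}=t\norms{\lambda s^k-r^k}$. By \eqref{eq:segment}, every trial point thus satisfies $\norms{x^{k+1}-T(x^k)}=t\norms{x^{k+1}-x^k}$. So the first inequality in \eqref{eq:three} is the acceptance test, and the second holds whenever $t\le\bar\rho$.

Initially $t\le\rho$. A rejection forces $t<\tau\le\rho$, so the new value of $t$ lies in $(0,\bar\rho]$. Each rejection multiplies $1-t$ by at most $\kappa$, and none occurs once $t\ge\rho$. Hence there are only finitely many.
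\end{proof}

\subsection{Convergence analysis}
The following statement is Theorem~3 of \cite{tph}.

\begin{theorem}\label{th:A2}
Let $T$ be $\rho$-contractive with $\rho\in(0,1)$. Then Algorithm~\ref{alg:A2} is well defined and, for $k\ge0$, its iterates satisfy
\[
\norms{x^{k+1}-T(x^{k+1})}\le\frac{2}{C_k}\norms{x^0-\xs}
\quad\text{and}\quad
\norms{x^{k+1}-\xs}\le\frac{2}{(1-\rho)C_k}\norms{x^0-\xs},
\]
where
\[
C_k:=\nu^k\Big(1+\frac{2}{1-\bar\rho}\Big)-\frac{1+\bar\rho}{1-\bar\rho}
\quad\text{and}\quad
\nu:=\frac{1+\bar\rho}{2\bar\rho}>1.
\]
In particular, $x^k\to\xs$ in norm at a linear rate.
\end{theorem}

\begin{proof}
Suppose that $r^k\ne0$ and $H_k\ge1$; recall that $H_0=1$.
Since $h_k(x^0)\neq-1=h_k(T(x^k))$, we have $s^k\ne0$, and Lemma~\ref{le:LS} applies.

First, apply the affine function $h_k$ to \eqref{eq:HP}. By Lemma~\ref{le:h}(i) and the second inequality in \eqref{eq:three},
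\begin{equation}\label{eq:eval1}
\lambda_k(H_k+1)=1+h_k(x^{k+1})\le1-\frac{1-\bar\rho}{1+\bar\rho}=\frac1\nu .
\end{equation}
In particular, $\lambda_k<1$. If $r^{k+1}=0$, the algorithm stops at $x^{k+1}=\xs$, where both bounds are trivial.

Otherwise, apply $h_{k+1}$ to \eqref{eq:HP}. The first inequality in \eqref{eq:three} says that $h_{k+1}(T(x^k))\le0$, so
\begin{equation}\label{eq:eval2}
1=\lambda_kH_{k+1}+(1-\lambda_k)h_{k+1}(T(x^k))\le\lambda_kH_{k+1}.
\end{equation}
Together, \eqref{eq:eval1} and \eqref{eq:eval2} give $H_{k+1}\ge\nu(H_k+1)\ge1$, so the argument repeats at $k+1$.

Since $C_0=2\le H_1$ and $C_{k+1}=\nu(C_k+1)$, we obtain $H_{k+1}\ge C_k\ge2\nu^k$. Lemma~\ref{le:h}(ii) now gives the first bound. The second follows from $\norms{x^{k+1}-\xs}\le\norms{r^{k+1}}+\rho\norms{x^{k+1}-\xs}$.
\end{proof}

\section{Applications of the Two Arguments}\label{sec:app}
Both main theorems are now proved. We close with one further consequence of each argument.

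\subsection{The exact worst case of Algorithm~\ref{alg:A1}}
Keeping the factor $1-\lambda_k$ in \eqref{eq:rec} gives a constant smaller than $2$ for every $\rho$.

\begin{corollary}\label{co:sharp}
Both bounds of Theorem~\ref{th:A1} hold with $\frac{\rho^k}{1-\rho}$ replaced by $\frac{(1+\rho)\rho^k}{1+\rho^{k+1}}$. With this factor, both are equalities for $T(x)=\rho x$.
\end{corollary}

\begin{proof}
Let $S_k:=\sum_{i=0}^k\rho^{-2i}$. Since every $\omega_i\ge1/\rho$, we have $\lambda_k\le1/S_{k+1}$.
By induction, \eqref{eq:rec} gives $a_k\le a_0$, so its right-hand side is nondecreasing in $\lambda_k$.
Using $S_{k+1}-1=\rho^{-2}S_k$, we get $S_{k+1}a_{k+1}\le a_0+\rho^{-1}S_ka_k$. Hence
\[
a_k\le\frac{\sum_{i=0}^k\rho^{-i}}{S_k}\,a_0=\frac{(1+\rho)\rho^k}{1+\rho^{k+1}}\,a_0 .
\]
If $T(x)=\rho x$, then $\lambda_k=1/S_{k+1}$ and each $x^k$ is a positive multiple of $x^0$. So equality holds in \eqref{eq:rec} and in the last display for $a_k=\norms{x^k}$. The same is true of the residual bound, since $r^k=(1-\rho)x^k$.
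\end{proof}

\subsection{A linear rate for the method of He, Xu, Dong, and Mei}
The method of \cite{hxdm} is \eqref{eq:HP} with $\lambda_k:=1/(1+\varphi_k)$, where $\varphi_k:=1+2\iprods{r^k,x^0-x^k}/\norms{r^k}^2$. By \eqref{eq:h}, $\varphi_k=H_k$.
The case $\rho=1$ below is due to \cite{hxdm}. We have not seen the case $\rho<1$ elsewhere.

\begin{corollary}\label{co:He}
Let $T:\Hil\to\Hil$ be $\rho$-Lipschitz with $\rho\in(0,1]$, and let $\xs$ be a fixed point of $T$. Then the method of \cite{hxdm} satisfies
\[
\norms{x^k-T(x^k)}\le\frac{2\norms{x^0-\xs}}{\sum_{i=0}^k\big(\frac{2}{1+\rho}\big)^i}.
\]
\end{corollary}

\begin{proof}
The proof of Lemma~\ref{le:h} is also valid for $\rho=1$. Suppose that $r^k\neq0$ and $H_k\ge1$, so that $\lambda_k\in(0,1)$.
Then $h_k(x^{k+1})=\lambda_k(H_k+1)-1=0$, so $x^{k+1}$ is equidistant from $x^k$ and $T(x^k)$. Hence
\[
\norms{T(x^k)-T(x^{k+1})}\le\rho\norms{x^k-x^{k+1}}=\rho\norms{T(x^k)-x^{k+1}}.
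\]
If $r^{k+1}\ne0$, Lemma~\ref{le:h}(i) gives $h_{k+1}(T(x^k))\le-\frac{1-\rho}{1+\rho}$.
Multiplying the equality in \eqref{eq:eval2} by $1+H_k$, we obtain $H_{k+1}\ge1+\frac{2}{1+\rho}H_k$.
Thus $H_k\ge\sum_{i=0}^k(\frac2{1+\rho})^i$ whenever $r^k\ne0$, and Lemma~\ref{le:h}(ii) completes the proof.
\end{proof}

\end{document}
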